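\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]

\title{Alternate linearization in an arbitrary norm:
the optimal rate of token-based distributed optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a token can minimize a sum of private convex Lipschitz
costs when local computation is unrestricted. The rate is governed by the
unconditionality of martingale differences (UMD) in the norm of the problem.
If $\beta_K$ is a UMD constant for martingales with $K$ steps, a deterministic
alternate linearization method has error $O(\beta_K/K)$ after $K$ tours of any
connected network, in any order of visits. In every family of norms closed
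under $\ell_q$-powers, no protocol does better. The lower bound makes no
structural assumption: the agents may compute anything, and the token may have
any size subexponential in the dimension. For $\ell_q$ and Schatten-$q$ norms
of large order $p$, the optimal error has order
$\min\{K,q^*,\log p\}/K$, where $q^*=\max\{q,q/(q-1)\}$.
\end{abstract}

\section{Introduction}

In many networks, computing is cheap and communicating is expensive.
Token-based methods suit such networks. A single message travels from agent to
agent, and its holder may work as hard as it likes before passing it on.

Consider $n$ agents on a connected graph who wish to solve
\begin{equation}\label{prob}
\min_{x\in\reals^p}\ F(x)\equiv f_0(x)+\sum_{i=1}^n f_i(x),
\end{equation}
where the convex cost $f_i$ is private to agent $i$, and $f_0$ is public. In the
StochaLM method of Almeida and Xavier~\cite{ax}, the token carries a linear
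function. Its holder minimizes the sum of that function, its own cost and
$f_0$, and then writes a linearization of its cost on the token. The method has
no stepsize and makes no reference to the Euclidean norm. It is shown
in~\cite{ax} to converge for strongly convex $f_0$ on complete graphs, and
experiments suggest that its exact local solves make it faster than its
competitors.

This raises a basic question. \emph{If local computation is free, how many
times must the token go round, and how does this depend on the geometry of the
problem?} Oracle complexity does not answer it, because each agent knows its
whole cost. The usual lower bounds of distributed optimization do not answer it
either, because they restrict the form of the algorithm.

\paragraph{Original contributions}
Let $X=(\reals^p,\|\cdot\|)$ have unit ball $B$, and define
\begin{equation}\label{beta}
\beta_K(X)=\sup\ \E\Big\|\sum_{s=1}^K(-1)^s(x_s-x_{s-1})\Big\|,
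\end{equation}
the supremum being over $B$-valued martingales $x_0,\dots,x_K$ on finite
probability spaces. Suppose the agents minimize over $B$ the average of convex
$1$-Lipschitz costs. We prove the following.
\begin{itemize}
\item An alternate linearization method reaches error $10\beta_K(X)/K$ in $K$
tours, whatever the norm and the number of agents.
\item Every randomized protocol with a $b$-bit token has error at least
$\beta_K(X)/(72K)$ after $K$ cyclic tours, on the $\ell_q$-sum of
$O(K^3\log(2Kb))$ copies of $X$. This holds for every $q\in[1,\infty]$.
\end{itemize}
The two bounds match, up to an absolute constant, on every family of norms
closed under such sums (Theorem~\ref{main}). For such a family, the Euclidean
rate $O(1/K)$ is attainable exactly when its UMD constants are bounded.

Thus $O(1/\epsilon)$ tours suffice in every $\ell_q$ and Schatten-$q$ norm with
$1<q<\infty$. The $\ell_1$, $\ell_\infty$, nuclear and operator norms cost one
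logarithm of the dimension, and this logarithm is necessary. Sending Hessians
or higher derivatives does not improve these rates.

\paragraph{Document structure}
Section~\ref{sec:alg} describes the method, and Section~\ref{sec:rel} discusses
earlier work. Section~\ref{sec:conv} proves the upper and lower bounds,
Section~\ref{sec:norms} evaluates them, and Section~\ref{sec:concl} concludes.
The letter $C$ denotes absolute constants.

\section{Algorithm}\label{sec:alg}

We first describe the method without reference to the network. We then give two
token implementations, and explain why martingales appear.

\subsection{Centralized method}

Write $B^\circ$ for the unit ball of the dual norm, and $f^*$ for the conjugate
of $f$. A \emph{sequence of potentials} consists of closed convex functions
$V_0,\dots,V_{2K}$, bounded on $B\times B^\circ$ and infinite outside it, with
\begin{equation}\label{pot}
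V_s(x,\theta)\ \ge\ V_{s-1}(x,\theta)+(-1)^s\ip{\theta}{x}.
\end{equation}
Its \emph{width} is $\Delta=\sup_{B\times B^\circ}V_{2K}-\min V_0$. Potentials
depend on the norm and not on the costs.

If both functions $R\pm\frac12\ip{\theta}{x}$ are closed and convex, then
$V_s=R+\frac{(-1)^s}2\ip{\theta}{x}$ works for every $K$. In the Euclidean norm,
$R=(\|x\|^2+\|\theta\|^2)/4$ gives $\Delta=1$. In the $\ell_\infty$ norm, one may
use a form of Sherman's regularizer~\cite{sherman},
\[
R(x,\theta)=\min_w\sum_{k=1}^p\sum_{\pm}
\big(w_k^\pm x_k^2+4w_k^\pm\ln w_k^\pm\big),
\]
where $w$ ranges over the probability vectors in $\reals^{2p}$ with
$w^+-w^-=\theta$. Indeed, $wx^2+4w\ln w\pm wx/2$ is jointly convex for
$|x|\le1$, its Hessian having positive diagonal and determinant at least
$8-25/4$. This gives $\Delta\le2+4\ln(2p)$. Theorem~\ref{exist} constructs
potentials for every norm.

Fix a tree on the nodes $\{0,1,\dots,n\}$, rooted at $0$. For $i\ge1$, edge $i$
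joins node $i$ to its parent $\pi(i)$. Let $E_j$ be the set of edges at node
$j$. For $i\in E_j$, put $\varepsilon_{ji}=1$ if $j=i$, and
$\varepsilon_{ji}=-1$ if $j=\pi(i)$. Let $G_j$ exceed the Lipschitz constant of
$f_j$, let $\Gamma_i$ be the sum of the $G_j$ over the subtree rooted at $i$,
and put
\[
V_{i,s}(x,\theta)=\Gamma_iV_s(x,\theta/\Gamma_i).
\]
These functions also satisfy~\eqref{pot}. Edge $i$ stores a counter $s_i$ and a
linear function $\ell_i(x,\theta)$, both initially zero.

When node $j$ \emph{fires}, it increases $s_i$ by one for each $i\in E_j$, and
solves
\begin{equation}\label{sub}
\min_{x,\,(\theta_i)_{i\in E_j}}\
f_j(x)+f_j^*\Big(\sum_{i\in E_j}\varepsilon_{ji}\theta_i\Big)
+\sum_{i\in E_j}(V_{i,s_i}+\ell_i)(x,\theta_i).
\end{equation}
At a solution, with $\theta=\sum_i\varepsilon_{ji}\theta_i$, it picks vectors
$y$ and $u_i$ that satisfy the optimality conditions
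\begin{equation}\label{opt}
\begin{gathered}
u:=\sum_{i\in E_j}u_i\in\partial f_j(x),\qquad y\in\partial f_j^*(\theta),\\
-(u_i,\varepsilon_{ji}y)\in\partial(V_{i,s_i}+\ell_i)(x,\theta_i)
\quad(i\in E_j).
\end{gathered}
\end{equation}
It then adds to each $\ell_i$ the linear function with slope
$(u_i,\varepsilon_{ji}y)$.

In a \emph{tour}, every node fires once, after all its children. After $K$
tours, let $\bar y_j$ be the average of the $K$ vectors $y$ picked by node $j$.
The output is $\bar y_0$.

As in StochaLM, a step combines one exact cost with a public regularizer and a
linear term, and passes on the linearization given by the optimality condition.
There are three differences: the conjugate cost is included, the linearizations
accumulate, and the regularizer alternates.

\subsection{Distributed method}

\paragraph{Along an arbitrary route}
Take the star with centre $0$, so that $\Gamma_i=G_i$, and let the token carry
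the $n$ edge states and the $G_i$. An agent fires at its first visit in the
current tour. The last agent to do so also fires node $0$, which is possible
because $f_0$ is public. Any route that keeps visiting all the agents will do.
For an irreducible Markov chain, the expected number of hops is at most $K$
times the cover time.

\paragraph{Along a spanning tree}
Take a spanning tree of the network, and attach node $0$ above its root. The
token performs a depth-first traversal, and a node fires just before the token
returns to its parent. The token carries only the state of the edge it is
crossing, that is, two vectors and two scalars. Here
$\sum_i\Gamma_i=\sum_jG_j\operatorname{depth}(j)$. On the complete graph
of~\cite{ax}, a binary tree keeps all depths at most $1+\log_2n$.

\subsection{Martingale perspective}

Suppose two agents draw their costs from a common prior. They take turns
announcing their conditional expectations $x_1,x_2,\dots$ of the solution, as in
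agreement protocols~\cite{aumann,aaronson}. The announcements form a martingale.
By Jensen's inequality, each agent expects the average of its own announcements
to cost it no more than the solution does. The two averages differ by an
alternating sum of the $x_s$, divided by the number of tours. This
suggests~\eqref{beta}. The method above needs no prior.

We record some properties of $\beta_K$. For a martingale $(x_s,\theta_s)$ in
$B\times B^\circ$, put $\rho_s=\E\ip{\theta_s}{x_s}$. Since
$\rho_s-\rho_{s-1}=\E\ip{\theta_K}{x_s-x_{s-1}}$, and $\theta_K$ may be chosen to
norm the sum in~\eqref{beta},
\begin{equation}\label{dual}
\beta_K(X)=\sup\sum_{s=1}^K(-1)^s(\rho_s-\rho_{s-1}).
\end{equation}
Hence $\beta_K(X)=\beta_K(X^*)$. Directly from~\eqref{beta}, $\beta_K$ is
nondecreasing in $K$, $1\le\beta_K\le2K$, and $\beta_{2K}\le2\beta_K$.
Distorting the norm by a factor $\lambda$ changes $\beta_K$ by at most that
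factor.

The usual constant $\mathrm{UMD}_q(X)$, $1<q<\infty$, is the least $U$ such that
$\|\sum\pm d_s\|_{L_q(X)}\le U\|\sum d_s\|_{L_q(X)}$ for all martingale
differences $d_s$ and all signs. Clearly $\beta_K\le2\,\mathrm{UMD}_q$.
Conversely, a bound on $\sup_K\beta_K$ gives a bound on $\mathrm{UMD}_2$, by
standard extrapolation~\cite{burk81,geiss,hnvw}. We use the converse only to
restate Theorem~\ref{main} in terms of UMD.

\section{Related work}\label{sec:rel}

We discuss the origins of the method first, and then the known limits on
distributed optimization.

\subsection{Centralized splitting methods}

Alternating linearization is due to Kiwiel, Rosa and Ruszczy\'nski~\cite{krr}.
In Hilbert space, Peaceman--Rachford splitting~\cite{lm} has an ergodic $O(1/K)$
rate~\cite{dy}. Our method reduces to it for $n=1$ and the Euclidean potentials,
if the restriction to $B\times B^\circ$ is dropped. Applying a Euclidean method
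in $\ell_q^p$ loses a factor $p^{|1/2-1/q|}$. Subgradient methods need order
$\epsilon^{-\max\{2,q\}}$ steps in high dimension~\cite{ny}.

The closest algorithmic idea is Sherman's area convexity~\cite{sherman}. It uses
a joint primal-dual regularizer to solve bilinear $\ell_\infty$--$\ell_1$
problems at rate $\log p/K$, and the $\ell_\infty$ case of our upper bound
should be credited to that idea. Kalton, Konyagin and Vesel\'y~\cite{kkv} proved
that a quadratic form is a difference of continuous convex functions exactly
when its operator is UMD. Theorem~\ref{exist} is a finite-horizon version of one
direction of their result, proved by Burkholder's method~\cite{burk81}.

Martingale inequalities also characterize rates in online learning. Martingale
type governs mirror descent~\cite{sst}, and UMD governs certain adaptive regret
bounds~\cite{frs}. We know of no earlier link between UMD and the number of
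rounds in distributed optimization.

\subsection{Distributed optimization}

Token-based methods include the subgradient method of~\cite{jrj},
Walkman~\cite{walkman}, Markov chain coordinate descent~\cite{ssxy} and
StochaLM~\cite{ax}. For Euclidean Lipschitz costs, $O(1/\epsilon)$ rounds are
known to suffice~\cite{scaman}. The matching lower bounds
of~\cite{as,scaman} assume that the agents produce vectors in prescribed spans.
Ours removes that assumption, and is not limited to the Euclidean norm.

Lower bounds for unrestricted protocols mostly concern the total number of
bits~\cite{tl,ghadiri}. They are polynomial in the dimension, so they do not
limit the number of tours of a large token. Assadi, Karpov and
Zhang~\cite{akz} prove a trade-off between rounds and communication for exact
linear programming in the plane. Like them, we use round
elimination~\cite{mnsw,sv}, here for pointer chasing~\cite{nw}. The new step is
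to turn an arbitrary martingale into convex costs whose optimal value reveals
the last pointer.

\section{Convergence results}\label{sec:conv}

We analyse the method first, and then show that it cannot be improved. The
analysis uses two assumptions.

\paragraph{Assumption 1}
$f_0$ is closed and convex. Its domain lies in $B$ and meets the interior
of~$B$.

\paragraph{Assumption 2}
For $i\ge1$, $f_i:\reals^p\to\reals$ is convex, with Lipschitz constant smaller
than $G_i$.

\medskip
Under these assumptions, \eqref{prob} has a solution $x^*$, and~\eqref{sub} has
a solution, by compactness. Moreover, $f_0^*$ is finite everywhere, and
$\dom f_j^*$ lies in the interior of $\Gamma_jB^\circ$ for $j\ge1$. The relative
interiors of the domains of the terms in~\eqref{sub} therefore intersect. The
sum and chain rules~\cite[Theorems 23.8 and 23.9]{rock} then provide vectors
satisfying~\eqref{opt}. Theorem~\ref{strong} treats a strongly convex $f_0$ with
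unbounded domain.

\begin{theorem}\label{rate}
Under Assumptions 1 and 2, with potentials of width $\Delta$,
\[
F(\bar y_0)-F(x^*)\le\frac{\Delta}{K}\sum_{i=1}^n\Gamma_i .
\]
\end{theorem}

\begin{proof}
We follow the numbers $m_i=\min(V_{i,s_i}+\ell_i)$. Consider a firing of node
$j$, and an edge $i\in E_j$. The child fires before the parent in each tour, so
the increased counter satisfies $(-1)^{s_i}=-\varepsilon_{ji}$. By~\eqref{opt},
the point $(x,\theta_i)$ minimizes $V_{i,s_i}+\ell_i$ after $\ell_i$ is updated.
Using~\eqref{pot} at this point,
\[
m_i^{\rm new}\ge m_i^{\rm old}-\varepsilon_{ji}\ip{\theta_i}{x}
+\ip{u_i}{x}+\varepsilon_{ji}\ip{\theta_i}{y}.
\]
Condition~\eqref{opt} also gives $\ip ux=f_j(x)+f_j^*(u)$ and
$\ip\theta y=f_j(y)+f_j^*(\theta)$, while Fenchel's inequality gives
$\ip\theta x\le f_j(x)+f_j^*(\theta)$. Summing over $i\in E_j$, the firing
increases $\sum_im_i$ by at least $f_j^*(u)+f_j(y)$. Hence, at all times,
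\begin{equation}\label{inv}
\sum_im_i\ \ge\ \sum_i\Gamma_i\min V_0
+\sum_{\text{firings}}\big(f_j^*(u)+f_j(y)\big).
\end{equation}

After $K$ tours, for any $\theta_i\in\Gamma_iB^\circ$,
\[
\sum_i\ell_i(x^*,\theta_i)=\sum_{\text{firings}}\ip{u}{x^*}
+K\sum_i\ip{\theta_i}{\bar y_i-\bar y_{\pi(i)}}.
\]
Choose $\theta_i$ so that the last inner product equals
$-\Gamma_i\|\bar y_i-\bar y_{\pi(i)}\|$. In~\eqref{inv}, bound $m_i$ by the
value of $V_{i,2K}+\ell_i$ at $(x^*,\theta_i)$. Use
$f_j^*(u)\ge\ip u{x^*}-f_j(x^*)$ and the convexity of $f_j$. The terms
$\ip u{x^*}$ cancel, and
\[
\sum_{j=0}^nf_j(\bar y_j)+\sum_{i=1}^n\Gamma_i\|\bar y_i-\bar y_{\pi(i)}\|
\le F(x^*)+\frac\Delta K\sum_i\Gamma_i .
\]
By the triangle inequality along the tree, the second sum is at least
$\sum_{j\ge1}G_j\|\bar y_j-\bar y_0\|$. The left side is thus at least
$F(\bar y_0)$.
\end{proof}

Next, we show that every norm has potentials of small width.

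\begin{theorem}\label{exist}
For every $X$ and $K$, there are potentials with $\Delta\le2\beta_K(X)$, and with
$|V_s|\le2K$ on $B\times B^\circ$.
\end{theorem}

\begin{proof}
On $B\times B^\circ$, set $V_{2K}=0$, and let $V_{s-1}$ be the convex envelope of
$\varphi_s=V_s-(-1)^s\ip\theta x$. Then~\eqref{pot} holds, and $|V_s|\le2K-s$.
If $V_s$ is closed, the set $\{(z,t):\varphi_s(z)\le t\le2K\}$ is compact, and so
is its convex hull. Hence $V_{s-1}$ is closed, and each value $V_{s-1}(z)$ is
the mean of $\varphi_s$ under a finitely supported law with mean $z$.

Using these laws as transitions gives a finite martingale started at $z$, for
which $V_0(z)=-\sum_{s=1}^{2K}(-1)^s\rho_s$. By~\eqref{dual},
\[
-V_0(z)=\frac12\sum_{s=1}^{2K}(-1)^s(\rho_s-\rho_{s-1})+\frac{\rho_{2K}-\rho_0}2
\le\frac{\beta_{2K}}2+1\le2\beta_K.\qedhere
\]
\end{proof}

To compare the method with all others, we need a model. In a
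\emph{$(K,b)$-protocol}, a token of $b$ bits visits agents $1,\dots,n$ in order,
$K$ times. Its holder rewrites it as an arbitrary function of its own cost, of
everything it has seen, and of a shared random string. The output $\hat x\in B$
is a function of the final token and of that string. Define
\[
\Err(X;n,K,b)=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_n}\
\E\Big[\frac1n\sum_if_i(\hat x)-\min_B\frac1n\sum_if_i\Big],
\]
where the $f_i$ range over the convex $1$-Lipschitz functions on $X$. Our method
fits this model once its messages are rounded.

\begin{theorem}\label{upper}
If $b\ge Cnp\log(2nK)$, then $\Err(X;n,K,b)\le10\beta_K(X)/K$.
\end{theorem}

\begin{proof}
Use the star, the potentials of Theorem~\ref{exist}, $G_i=2$, and the indicator
of $B$ as $f_0$. Let $Z=B\times2B^\circ$ and $|\ell|=\max_Z\ell$. After each
update, round $\ell_i$ to within $1/K$ in this norm. There are $2nK$ roundings.
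Together they cost at most $2n$ in~\eqref{inv}, and at most $2n$ in an evaluation
of $\sum_i\ell_i$ at points of $Z$. The proof of Theorem~\ref{rate} thus bounds
the error of $\bar y_0$, for the averaged cost, by $(2\Delta+4)/K$.

We now bound the states. Pick $\theta_i^\circ\in\partial f_i(0)$, and put
$z_i=(0,\theta_i^\circ)$. For $j\ge1$, we have
$f_j^*(u)+f_j(y)\ge f_j(y)-f_j(0)\ge\ip{\theta_j^\circ}y$. For $j=0$, we have
$y\in B$, and $f_0^*(u)+f_0(y)\ge0\ge-\ip{\sum_i\theta_i^\circ}y-n$.
So~\eqref{inv} gives, at all times,
\[
\sum_im_i\ge\sum_i\ell_i(z_i)-5nK-4n.
\]
Since $z_i+Z/2\subset Z$, we also have $m_i\le4K+\ell_i(z_i)-|\ell_i|/2$. Hence
$|\ell_i|\le26nK$. A ball of radius $r$ in a $d$-dimensional normed space has an
$\eta$-net with at most $(1+2r/\eta)^d$ points. Each state therefore takes
$O(p\log(2nK))$ bits.

The token also carries the running sum of the vectors $y$ of node $0$, rounded
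to within $1/K$ in each tour. This determines $\bar y_0$ to within $1/K$, and so
a point of $B$ within $2/K$ of $\bar y_0$. The total error is at most
$(4\beta_K+6)/K\le10\beta_K/K$.
\end{proof}

We turn to the lower bound, which rests on the following game. Take the complete
$N$-ary tree of depth $D$. Party~1 owns the nodes at odd depth, and party~2 owns
those at even depth, including the root. Each internal node holds a uniformly
random pointer to one of its children, and each leaf $w$ holds a uniformly
random bit $\sigma_w$. All these are independent, and each is known only to the
owner of its node. The pointers lead from the root to a leaf $v$.

The next result is a standard round elimination bound. We include its proof.

\begin{theorem}\label{chase}
Suppose the parties exchange $D$ alternating messages of $b$ bits, with party~1
speaking first. A guess determined by the messages equals $\sigma_v$ with
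probability at most $\frac12+D\sqrt{b/N}$.
\end{theorem}

\begin{proof}
Shared randomness can be fixed by averaging. We allow private randomness, and
use induction on $D$. The case $D=0$ is clear.

Let $I_1,\dots,I_N$ be the inputs of party~1 in the subtrees of the root, let $S$
be the first message, and let $J$ be the pointer at the root. The $I_j$ are
independent, so their mutual informations with $S$ sum to at most $b$ bits. Also,
$J$ is independent of $(S,I_1,\dots,I_N)$. By the inequalities of Pinsker and
Jensen, the law of $I_J$ given $(S,J)$ is, on average, within $\sqrt{b/N}$ of the
uniform law in total variation.

Condition on $(S,J)$. The data of the two parties remain independent, and the
input of party~2 in subtree $J$ remains uniform. Given its input in this subtree,
each party can privately sample the rest of its data from the conditional law
(arbitrarily, on inputs of conditional probability zero). This turns the
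remaining $D-1$ messages into a protocol for the game on subtree $J$, with the
roles exchanged. On uniform inputs, it succeeds with probability at most
$\frac12+(D-1)\sqrt{b/N}$. Replacing the uniform law of $I_J$ by its conditional
law recovers the original game, and adds at most the total variation distance.
\end{proof}

To encode this game in convex costs, write $|v\wedge w|$ for the depth of the
last common ancestor of the leaves $v$ and $w$, so that $|v\wedge v|=D$. A
\emph{$(\gamma,N,D)$-code} in a normed space consists of a number $c$ and, for
each leaf $v$, vectors $x_v\in B$ and $\theta_v\in B^\circ$, such that
\begin{equation}\label{code}
\Big|\ip{\theta_w}{x_v}-c-(-1)^{|v\wedge w|}\frac\gamma2\Big|\le\frac\gamma8
\qquad\text{for all leaves }v,w.
\end{equation}

\begin{theorem}\label{reduce}
Let $n\ge2$, $0<\gamma\le1$, $D=2K+1$, $b'=b+\lceil\log_2(9/\gamma)\rceil$ and
$N\ge16D^2b'$. If $Y$ has a $(\gamma,N,D)$-code, then
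$\Err(Y;n,K,b)\ge\gamma/12$.
\end{theorem}

\begin{proof}
For $a=1,2$, let $L_a$ be the set of leaves whose path from the root follows the
pointer at every internal node owned by party $a$. Then $L_1\cap L_2=\{v\}$.
Party $a$ knows the convex $1$-Lipschitz function $h_a$, where
\[
h_1(x)=\max_{w\in L_1}\big(\gamma\sigma_w-\ip{\theta_w}x\big),\qquad
h_2(x)=\max_{w\in L_2}\ip{\theta_w}x .
\]
If $\sigma_v=1$, taking $w=v$ in both maxima shows that $h_1+h_2\ge\gamma$
everywhere.

Suppose $\sigma_v=0$. A leaf $w\in L_2\setminus\{v\}$ separates from $v$ at a
node of party~1. Since $D$ is also odd, $|v\wedge w|$ is odd for every
$w\in L_2$, and~\eqref{code} gives $h_2(x_v)\le c-3\gamma/8$. For
$w\in L_1\setminus\{v\}$, the depth $|v\wedge w|$ is even, so the term of $w$ in
$h_1(x_v)$ is at most $\gamma-c-3\gamma/8$. The term of $v$ is at most
$-c+5\gamma/8$, which is the same number. Hence $\min_B(h_1+h_2)\le\gamma/4$.

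Let $r=\lfloor n/2\rfloor$. Give $h_1$ to the first $r$ agents, $h_2$ to the next
$r$, and zero to the remaining agent, if there is one. The parties simulate any
$(K,b)$-protocol with $2K$ messages, the last of which determines $\hat x$.
Party~2 appends to this message the number $h_2(\hat x)\in[-1,1]$, rounded to
within $\gamma/8$. Party~1 adds $h_1(\hat x)$, and sends the guess $1$ if the
result is at least $7\gamma/8$, and $0$ otherwise. This makes $D$ messages of
$b'$ bits.

The guess is always right when $\sigma_v=1$. By Theorem~\ref{chase}, it is right
with probability at most $3/4$. So, given $\sigma_v=0$, it is wrong with
probability at least $1/2$. In that event $(h_1+h_2)(\hat x)\ge3\gamma/4$, and the
error for the averaged cost is at least $(r/n)\gamma/2\ge\gamma/6$. Some instance
therefore has expected error at least $\gamma/12$.
\end{proof}

It remains to build codes. Definition~\eqref{beta} gives only an average
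oscillation, whereas~\eqref{code} prescribes every inner product. We close this
gap by averaging twice, first over time and then over the tree. We write
$\ell_q^M(X)$ for $X^M$ with the $\ell_q$ norm of the norms of the components.

\begin{theorem}\label{codes}
Let $D=2K+1$, $q\in[1,\infty]$, $N\ge2$ and $M\ge CK^3\log N$. Then
$\ell_q^M(X)$ has a $(\gamma,N,D)$-code with $\beta_K(X)/(6K)\le\gamma\le1$.
\end{theorem}

\begin{proof}
By~\eqref{dual}, there is a martingale $(x_s,\theta_s)_{s=0}^K$ in
$B\times B^\circ$ with
\[
a:=\sum_{s=1}^K(-1)^s(\rho_s-\rho_{s-1})\in[\beta_K/2,\,2K].
\]
Extend it, with its filtration, to all integer times by keeping it constant
before $0$ and after $K$. Draw $h$ independently and uniformly from the $3K$
integers $1-D,\dots,K-1$, reveal it at time $0$, and set
\[
x'_s=x_{s+h},\qquad\theta'_s=(-1)^h\theta_{s+h},\qquad s=0,\dots,D.
\]
This is again a martingale in $B\times B^\circ$. For each $s\in\{1,\dots,D\}$, the
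possible values of $s+h$ include $1,\dots,K$. Hence
$\rho'_s-\rho'_{s-1}=(-1)^s\gamma$, where $\gamma=a/(3K)$. In other words,
$\rho'_s=c+(-1)^s\gamma/2$ for some $c$.

Now run this martingale down the tree. The root receives a random atom of the
initial sigma-algebra. Given the atom of a node at depth $s$, its children
receive independent atoms at time $s+1$, drawn from the conditional law. Each
leaf $v$ thereby receives a value $(\xi_v,\zeta_v)$ of $(x'_D,\theta'_D)$. The
values at two distinct leaves are conditionally independent given the atom of
their last common ancestor. By the martingale property,
\[
\E\ip{\zeta_w}{\xi_v}=\rho'_{|v\wedge w|},
\]
and this also holds for $v=w$.

Take $M$ independent copies of this labelling. With $1/q+1/q'=1$, put
\[
x_v=M^{-1/q}(\xi_v^1,\dots,\xi_v^M),\qquad
\theta_v=M^{-1/q'}(\zeta_v^1,\dots,\zeta_v^M).
\]
These lie in the unit balls of $\ell_q^M(X)$ and of its dual. Each
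$\ip{\theta_w}{x_v}$ is an average of $M$ independent variables in $[-1,1]$. By
Hoeffding's inequality, \eqref{code} fails for some pair with probability at most
$2N^{2D}\exp(-M\gamma^2/128)$. Since $\gamma\ge1/(6K)$, this is less than one
for large enough $C$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge2$, $K\ge1$ and $q\in[1,\infty]$.
\begin{enumerate}
\item[(a)] If $M\ge CK^3\log(2Kb)$ and $Y$ contains $\ell_q^M(X)$ isometrically,
then $\Err(Y;n,K,b)\ge\beta_K(X)/(72K)$.
\item[(b)] Let $\mathcal X$ be a family of finite-dimensional normed spaces which,
with each $X$, contains every $\ell_q^M(X)$. Put
$\beta_K(\mathcal X)=\sup_{X\in\mathcal X}\beta_K(X)$. Let the token size satisfy
$b(p)\ge Cnp\log(2nK)$ and $b(p)=2^{o(p)}$ as $p\to\infty$. Then
\[
\frac{\beta_K(\mathcal X)}{72K}\ \le\
\sup_{X\in\mathcal X}\Err\big(X;n,K,b(\dim X)\big)\ \le\
\frac{10\,\beta_K(\mathcal X)}K .
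\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{codes} with $N=16D^2(b+\lceil\log_2(54K)\rceil)$.
Extend the functionals of the code to $Y$ by the Hahn--Banach theorem, and apply
Theorem~\ref{reduce}.

The upper bound in (b) is Theorem~\ref{upper}. For the lower bound, fix
$X\in\mathcal X$. Since $\log b(M\dim X)=o(M)$, part (a) applies to
$Y=\ell_q^M(X)\in\mathcal X$ when $M$ is large.
\end{proof}

The restriction on the token size cannot be dropped. With exponentially many
bits, the agents can add up their costs on a net of $B$ in a single tour. The
lower bound must also enlarge the space, since cutting-plane methods converge
linearly in any fixed dimension.

\section{Results for specific norms}\label{sec:norms}

We now evaluate the bounds. Let $S_q^p$ be the space of $p\times p$ matrices,
with the $\ell_q$ norm of the singular values. We use two published inequalities,
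valid for $1<q<\infty$ and all $p$: $\mathrm{UMD}_q(\ell_q^p)\le q^*-1$, due to
Burkholder~\cite{burk84}, and $\mathrm{UMD}_q(S_q^p)\le Cq^*$, due to
Randrianantoanina~\cite{rand}.

\begin{theorem}\label{lq}
Let $X$ be $\ell_q^p$ or $S_q^p$, with $q\in[1,\infty]$ and $p\ge C$. Suppose
$n\ge2$, $K\le p^{1/4}$ and $Cn\dim(X)\log(2nK)\le b\le\exp(p^{1/8})$. Then, up to
absolute constant factors,
\[
\Err(X;n,K,b)\asymp\frac{\min\{K,\,q^*,\,\log p\}}K .
\]
\end{theorem}

\begin{proof}
We have $\beta_K\le2K$ and $\beta_K\le Cq^*$. If $q^*>\log_2p$, replace $q$ by the
exponent $r$ on the same side of $2$ with $r^*=\log_2p$. This distorts the norm
by at most $p^{1/r^*}=2$, so $\beta_K\le C\log p$. Theorem~\ref{upper} gives the
upper bound.

For the lower bound, choose a uniformly random point of $\{0,1\}^k$. Let
$x_s\in\ell_1^{2^k}$ be its conditional law given its first $s$ bits. This is a
martingale in the unit ball. The points that first differ from the chosen one at
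bit $s$ form a fraction $2^{-s}$ of $\{0,1\}^k$. On them, the alternating sum
in~\eqref{beta}, with $k$ steps, has density
\[
1+2\sum_{t=1}^{s-1}(-2)^t=\frac{4(-2)^{s-1}-1}3
\]
with respect to the uniform law. This is at least $2^{s-1}$ in absolute value.
Hence $\beta_k(\ell_1^{2^k})\ge k/2$, and the same holds for $\ell_\infty^{2^k}$ by
duality.

If $k\le q^*$, then $\ell_q^{2^k}$ is within distortion $2$ of one of these two
spaces, so $\beta_k(\ell_q^{2^k})\ge k/4$. Take
$k=\lfloor\min\{K,q^*,(\log_2p)/16\}\rfloor$. The number of copies in
Theorem~\ref{main}(a) satisfies $2^kM\le Cp^{15/16}\le p$. Thus
$\ell_q^M(\ell_q^{2^k})$ embeds in $\ell_q^p$, which is the diagonal of $S_q^p$.
\end{proof}

In the Euclidean norm $\beta_K=1$, by orthogonality. Theorem~\ref{main}(a), with
$X=\reals$ and $q=2$, shows that the rate $1/K$ is optimal whenever
$p\ge CK^3\log(2Kb)$. This also limits protocols for smooth problems. Replace each
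cost by its Moreau envelope with parameter $\delta$, plus $\delta\|x\|^2/2$. This
changes it by at most $\delta/2$ on $B$, and gives it condition number at most
$\kappa=1+\delta^{-2}$. Taking $\delta$ to be a small multiple of $1/K$ shows that
every protocol needs $\Omega(\sqrt\kappa)$ tours to reach accuracy $\delta$.

In a general norm, even constant accuracy can take polynomially many tours.

\begin{theorem}\label{worst}
Every $p$-dimensional space has $\beta_K\le\sqrt p$. Conversely, if $n\ge2$ and
$p\ge CK^3\log(2Kb)$, some $p$-dimensional space $Y$ has
$\Err(Y;n,K,b)\ge1/12$.
\end{theorem}

\begin{proof}
By John's theorem, every norm is within distortion $\sqrt p$ of a Euclidean one.
This proves the first claim.

For the second, take the code in $\ell_2^{p-1}$ from the proof of
Theorem~\ref{main}(a). Put $\tilde x_v=(x_v,1)$ and
$\tilde\theta_w=(\theta_w,-c)/\gamma$. By~\eqref{code},
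$|\ip{\tilde\theta_w}{\tilde x_v}|\le5/8$. These vectors therefore form a
$(1,N,D)$-code in the norm with unit ball
$\{x:\|x\|_2\le2,\ |\ip{\tilde\theta_w}x|\le1\text{ for all }w\}$.
Apply Theorem~\ref{reduce}.
\end{proof}

Finally, we return to the strongly convex regularizer of~\cite{ax}, using the
standard device of restarts.

\begin{theorem}\label{strong}
Let $f_0$ be proper, closed and $\mu$-strongly convex in the norm of $X$, and let
Assumption~2 hold. Put $G=\sum_iG_i$ and $\beta=\sup_K\beta_K(X)$. Along any route,
the method can be run in stages of geometrically growing length so that, if a
stage ends after $K$ tours in total, its output $a$ satisfies
\[
F(a)-\min F\le\frac{162\,\beta^2G^2}{\mu K^2}.
\]
\end{theorem}

\begin{proof}
Let $a_0$ minimize $f_0$, and put $r_k=2^{1-k}G/\mu$. Since
$\frac\mu2\|x^*-a_0\|^2\le f_0(x^*)-f_0(a_0)\le G\|x^*-a_0\|$, we have
$\|x^*-a_0\|\le r_0$.

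Suppose $a_k\in\dom f_0$ and $\|x^*-a_k\|\le r_k$. Restrict $f_0$ to $a_k+r_kB$,
rescale this ball to $B$, and run $\lceil8\beta2^k\rceil$ tours on the star. By
Theorems~\ref{rate} and~\ref{exist}, the output $a_{k+1}$ has error at most
$Gr_k/2^{k+2}=\mu r_k^2/8$. Strong convexity then gives
$\|x^*-a_{k+1}\|\le r_{k+1}$. At this point $K\le18\beta2^k$, and the error is at
most $G^2/(2\mu4^k)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

When local computation is free and the dimension is large, the optimal error of a
token after $K$ tours has order $\beta_K/K$, in every family of norms closed under
$\ell_q$-powers. Alternate linearization attains this rate. Neither randomization
nor a larger subexponential token improves it.

Three questions remain. The potentials of Theorem~\ref{exist} are given by convex
envelopes, and we do not claim that they can be evaluated efficiently in every
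norm. Our implementation with a two-vector token loses a factor equal to the depth
of the tree, which may be avoidable. Finally, in the worst $p$-dimensional norm,
Theorem~\ref{worst} places the number of tours needed for a small constant error,
with a token of polynomial size, between $p^{1/3}$ (up to logarithms) and
$p^{1/2}$. We do not know the true exponent.

\end{document}
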